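# Releasing Alternating Graph Statistics at the Price of Local Sensitivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Alternating $k$-triangle and alternating $k$-twopath are standard terms in exponential random graph models, and both are difficult to release under edge differential privacy. Their local sensitivity $\mathsf{LS}$ is often tiny, but noise scaled to it is not private. We ask whether a private mechanism can nevertheless match the error of that noise.

We show that it can. For every fixed rational decay parameter $\lambda>1$ and every $\epsilon\le1$, we give a polynomial-time, $\epsilon$-differentially private mechanism with root mean squared error $O(\mathsf{LS}/\epsilon+1/\epsilon^2)$ on every graph. For small $\epsilon$, every unbiased $\epsilon$-differentially private mechanism is polynomially worse on some graphs. We then settle the question for all nondecreasing concave weightings of shared partner counts. Up to absolute constants, the best coefficient of $\mathsf{LS}/\epsilon$ is an explicit index of the weights. For the alternating statistics this index is $\lambda\ln\frac{\lambda}{\lambda-1}$, and at $\lambda=1$ no finite coefficient is possible.

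**Keywords:** Differential privacy; Local sensitivity; Exponential random graph model

## 1. INTRODUCTION

Exponential random graph models (ERGMs) are widely used to study social networks, whose edges are often confidential. Lu and Miklau [16] proposed fitting them privately by first releasing noisy model statistics and then estimating the parameters. Two statistics cause most of the difficulty, alternating $k$-triangle and alternating $k$-twopath [20]. On graphs with $n$ nodes their global sensitivity is of order $n$, and computing their smooth sensitivity is NP-hard [16, Lemma 3.5].

Lu and Miklau therefore work with upper bounds on local sensitivity that involve the maximum degree and the maximum number of shared partners.¹ These bounds discard the main feature of the statistics. Each additional shared partner counts geometrically less, so a well-connected graph can have constant local sensitivity while both bounds are of order $n$.

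This suggests a question. Adding Laplace noise of scale $\mathsf{LS}/\epsilon$ is not private. *Can some private mechanism achieve the same error?*

There is good reason to expect not. The geometric discount also means that deleting edges can make the local sensitivity grow exponentially. A graph with constant local sensitivity may be only $O(\log n)$ deletions away from a graph whose statistic is lower by $n/2$. We show that the answer is nonetheless yes, provided the mechanism is allowed to be biased.

**Contributions**

- We propose the *envelope mechanism* (Section 3). It is $\epsilon$-differentially private and is computed by linear programming. For $\lambda>1$ and $\epsilon\le1$, its error is $O(\Gamma\,\mathsf{LS}/\epsilon+\Gamma^2/\epsilon^2)$, where $\Gamma=\lambda\ln\frac{\lambda}{\lambda-1}$. No factor depends on $n$, and $\Gamma<1.39$ for $\lambda\ge2$.
- For fixed $\lambda>1$ and $\epsilon\le1$, the error is $O(\mathsf{LS})$ on every graph with a node of degree at least two. No $\epsilon$-differentially private mechanism improves on this by more than a constant factor at such a graph and all its neighbors (Section 4.1).
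- We extend $\Gamma$ to every nondecreasing concave weighting of shared partners, and prove that the best possible coefficient of $\mathsf{LS}/\epsilon$ is $\Theta(\Gamma)$ (Section 4.2).
- We prove that bias is necessary (Section 4.3). For example, with $\lambda=2$ and $\epsilon=0.1$, there are graphs on which our error is $O(1)$ and every unbiased $\epsilon$-differentially private mechanism has error $\Omega(n^{0.92})$.

¹ The authors' revised version of [16] reports an error in the privacy proof of their chain mechanism and substitutes an $(\epsilon,\delta)$-private mechanism. Our proofs use neither mechanism.

## 2. BACKGROUND

### 2.1 Shared partner statistics

A graph on $n\ge3$ nodes is a 0/1 vector $x$ indexed by unordered pairs. The number of *shared partners* of a pair $p=ij$ is $C_p(x)=\sum_{l\ne i,j}x_{il}x_{lj}$.

**Definition 2.1.** A *weighting* is a function $\varphi(c)=a_0+\dots+a_{c-1}$ on the nonnegative integers, where $1=a_0\ge a_1\ge\dots\ge0$. Its statistics are
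$$T_\varphi(x)=\sum_p x_p\,\varphi(C_p(x)),\qquad U_\varphi(x)=\sum_p\varphi(C_p(x)).$$

For $\lambda\ge1$, put $\beta=1-1/\lambda$. The choice $a_c=\beta^c$ gives $\varphi(c)=\lambda(1-\beta^c)$. Then $T_\varphi$ is alternating $k$-triangle and $U_\varphi$ is alternating $k$-twopath [16, 20].

Throughout, $f$ is either $T_\varphi$ or $U_\varphi$. We write $f=\sum_p\chi_p\,\varphi(C_p)$, where $\chi_p(x)=x_p$ for $T_\varphi$ and $\chi_p(x)=1$ for $U_\varphi$. Inserting an edge never decreases any term of this sum.

### 2.2 Differential privacy

Let $d(x,y)$ be the number of pairs on which two graphs differ. Graphs at distance one are *neighbors*.

**Definition 2.2 ([7]).** A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal K(x)\in O]\le e^\epsilon\Pr[\mathcal K(x')\in O]+\delta$$
for all neighbors $x,x'$ and all events $O$. When $\delta=0$ it is $\epsilon$-differentially private.

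The *local sensitivity* $\mathsf{LS}(x)$ is the maximum of $|f(x)-f(x')|$ over neighbors $x'$ of $x$. The $\gamma$-*smooth sensitivity* is $\max_y e^{-\gamma d(x,y)}\mathsf{LS}(y)$ [18]. We measure error by
$$\mathrm{RMSE}(x)=\big(\mathbb E[(\mathcal K(x)-f(x))^2]\big)^{1/2}.$$

We use the exponential mechanism [17]. If a score $q(x;o)$ changes by at most one between neighbors, then sampling $o$ with density proportional to $e^{-\epsilon q(x;o)/2}$, relative to a fixed finite measure, is $\epsilon$-differentially private.

We assume $0<\epsilon\le1$. Unless parameters are said to be fixed, $O(\cdot)$ hides only absolute constants. As usual, running times assume exact sampling from an explicit one-dimensional density.

## 3. PERTURBING SHARED PARTNER STATISTICS

We first define the index that governs the error. We then write $f$ as a minimum of low-degree polynomials and build the mechanism from them. The longer proofs are in the Appendix.

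### 3.1 The cliff index

**Definition 3.1.** The *cliff index* of a weighting is
$$\Gamma=\max\left\{1,\ \sup_{c\ge0,\ s\ge1,\ a_c>0}\ \frac{\varphi(c+s)-\varphi(c)}{s\,a_c}\,\ln\frac{a_c}{a_{c+s}}\right\}.\tag{1}$$
In particular, $\Gamma=\infty$ if some $a_c$ is zero.

The index is large when the increments stay near $a_c$ for much of an interval and are far smaller at its end.

**Example 3.2.** For the alternating statistics with $\lambda>1$, the expression inside the supremum is $\varphi(s)\ln(1/\beta)$. Hence $\Gamma=\lambda\ln\frac{\lambda}{\lambda-1}$.

More generally, suppose that the $a_c$ are positive and $a_{c+1}/a_c$ is nondecreasing. With $\rho=(a_{c+s}/a_c)^{1/s}\ge a_1$, we have $a_{c+i}\le a_c\rho^i$ for $0\le i\le s$. The expression is zero if $\rho=1$, and otherwise is at most $\ln(1/\rho)/(1-\rho)\le1+\ln(1/\rho)$. Thus $\Gamma\le1+\ln(1/a_1)$.

In contrast, $\Gamma=\infty$ for $a_c=1/c!$ and for every truncated count $\varphi(c)=\min(c,r)$. The latter includes the alternating statistics with $\lambda=1$.

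For the rest of Section 3, we assume $\Gamma<\infty$.

### 3.2 Polynomial majorants

Let $Q$ be a multilinear polynomial in the edge variables, with nonnegative coefficients. Define its *slope* at $x$ and its *curvature* by
$$\ell(Q,x)=\max_e\partial_eQ(x),\qquad m(Q)=\max_{y,\ e\ne e'}\partial_e\partial_{e'}Q(y),$$
where $y$ ranges over graphs. These play the role of the first two links in the local sensitivity chain of [16]. If $d(x,x')\le1$, then
$$Q(x')\le Q(x)+\ell(Q,x),\qquad \ell(Q,x')\le\ell(Q,x)+m(Q).\tag{2}$$

For $w\in[a_n,1]$, let $\psi(w)=\sum_{i\ge0}(a_i-w)_+$. Only terms with $i<n$ contribute. The line $c\mapsto\psi(w)+wc$ lies above $\varphi$, and its excess $h_c(w)=\psi(w)+wc-\varphi(c)\ge0$ satisfies
$$h_c(w)=\sum_{i\ge c}(a_i-w)_+\qquad\text{when }w\le a_c.\tag{3}$$

Given a weight $w_p\in[a_n,1]$ for each pair, define
$$Q_w(y)=\sum_p\chi_p(y)\big(\psi(w_p)+w_pC_p(y)\big).$$
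Then $Q_w\ge f$ on all graphs.

Let $P_e$ be the set of pairs $p$ with $\chi_p(x)=1$ whose count $C_p$ changes when $e$ is flipped in $x$. There are at most $2n$ such pairs, and
$$\partial_eQ_w(x)=\eta_e(w)+\sum_{p\in P_e}w_p.\tag{4}$$
Here $\eta_e(w)=\varphi(C_e(x))+h_{C_e(x)}(w_e)$ for $T_\varphi$, and $\eta_e(w)=0$ for $U_\varphi$.

The *tangent weights* at $x$ are $w^x_p=a_{C_p(x)}$. Put
$$M(x)=3\ \text{ for }T_\varphi,\qquad M(x)=\max_pw^x_p\le1\ \text{ for }U_\varphi.$$

**Lemma 3.3.** *We have $Q_{w^x}(x)=f(x)$, $\ \ell(Q_{w^x},x)\le\mathsf{LS}(x)$ and $m(Q_{w^x})\le M(x)$. For every $w$, the curvature $m(Q_w)$ is at most $3$ for $T_\varphi$ and equals $\max_pw_p$ for $U_\varphi$.*

*Proof.* The first claim follows from (3). If $e$ is absent, (4) at $w^x$ is exactly the gain in $f$ from inserting $e$. If $e$ is present, the loss from deleting it is the same expression with each $a_{C_p}$ replaced by $a_{C_p-1}\ge a_{C_p}$.

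A second derivative is nonzero only for adjacent pairs $il,lj$. It equals $y_{ij}(w_{ij}+w_{il}+w_{lj})$ for $T_\varphi$, and $w_{ij}$ for $U_\varphi$. □

For $T_\varphi$, let $\mathcal Q$ be the family of all $Q_w$. For $U_\varphi$, we enlarge this family by allowing each monomial $y_ey_{e'}$ of $Q_w$ to be replaced by a convex combination of $y_ey_{e'}$, $y_e$ and $y_{e'}$. Every member of $\mathcal Q$ lies above $f$, and $\mathcal Q$ does not depend on the input graph.

### 3.3 Envelope mechanism

For an integer $k\ge0$ and a *scale* $\sigma>0$, define
$$G_k(x)=\min_{Q\in\mathcal Q}\Big\{Q(x)+k\,\ell(Q,x)+\tbinom k2m(Q)\Big\},\tag{5}$$
$$A^\sigma_k(x)=\min\big\{Q_w(x):\ \ell(Q_w,x)\le k\sigma,\ m(Q_w)\le\sigma\big\}-\tbinom k2\sigma.\tag{6}$$
An infeasible minimum is $+\infty$. Let $I^\sigma_k(x)=[A^\sigma_k(x),G_k(x)]$, which may be empty.

The upper endpoint bounds how high $f$ can rise in $k$ edits. The lower endpoint does not bound how low $f$ can fall. In this way the mechanism avoids paying for exponential growth under deletions.

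**Lemma 3.4.** *The intervals have the following properties.*

1. *If $d(x,x')\le1$, then $I_k^\sigma(x)\subseteq I_{k+1}^\sigma(x')$.*
2. *The length of $I_k^\sigma(x)$ is at most $2k^2\sigma$.*
3. *Every $z\in I_k^\sigma(x)$ satisfies $-k^2\sigma/2\le z-f(x)\le k\,\mathsf{LS}(x)+k^2M(x)/2$.*
4. *If $\sigma\ge M(x)$ and $k\sigma\ge\mathsf{LS}(x)$, then $I_k^\sigma(x)\supseteq[f(x)-\binom k2\sigma,\ f(x)]$.*

**Algorithm 1** Envelope mechanism

> **Require:** graph $x$, statistic $f$, privacy parameter $\epsilon$
>
> 1. Set $\sigma_0=3$ for $T_\varphi$ and $\sigma_0=a_n$ for $U_\varphi$.
> 2. Set $F=n^3/\epsilon^2$, $\ K=\lceil(8/\epsilon)\ln(F/\sigma_0)\rceil$ and $\mathcal S=\{2^i\sigma_0\le F: i=0,1,\dots\}$.
> 3. Compute $I_k^\sigma(x)$ for all $\sigma\in\mathcal S$ and $k<K$.
> 4. Let $q(x;\sigma,z)$ be the least $k<K$ with $z\in I_k^\sigma(x)$, or $K$ if there is none.
> 5. Sample $(\sigma,z)\in\mathcal S\times[-F,F]$ with density proportional to $\sigma^{-4}e^{-\epsilon q(x;\sigma,z)/2}$.
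> 6. **return** $z$

**Theorem 3.5.** *Let $\Gamma<\infty$ and $0<\epsilon\le1$. Algorithm 1 is $\epsilon$-differentially private, and on every graph $x$,*
$$\mathrm{RMSE}(x)=O\!\left(\frac{\Gamma\,\mathsf{LS}(x)}{\epsilon}+\frac{\Gamma^2M(x)}{\epsilon^2}\right).$$
*For rational weights, it runs in time polynomial in $n$, $1/\epsilon$ and the bit length of $a_0,\dots,a_n$.*

**Error analysis.** The natural scale for $x$ is
$$\Lambda=\epsilon\,\mathsf{LS}(x)+M(x).$$
The factor $\sigma^{-4}$ makes much larger scales unlikely. It also favors scales far below $\Lambda$, and the mechanism may choose one of them with high probability.

The next lemma shows that this does no harm. Whenever the score is low enough for a small scale to compete, the output is already accurate. This is the only step in the error analysis that uses (1).

**Lemma 3.6.** *There is an absolute constant $c_0$ with the following property. If $\sigma\in\mathcal S$, $\sigma\le\Lambda/16$ and $k\le(16/\epsilon)\ln(\Lambda/\sigma)$, then every $z\in I_k^\sigma(x)$ satisfies*
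$$|z-f(x)|\le R:=c_0\left(\frac{\Gamma\,\mathsf{LS}(x)}{\epsilon}+\frac{\Gamma^2M(x)}{\epsilon^2}\right).$$

The second term of Theorem 3.5 can usually be absorbed into a multiple of the local sensitivity. This remains true for $U_\varphi$ on dense graphs, where the local sensitivity can be exponentially small in $n$.

**Corollary 3.7.** *If $x$ has a node of degree at least two, then $M(x)\le3\,\mathsf{LS}(x)$. Algorithm 1 then has $\mathrm{RMSE}(x)=O(\Gamma^2\,\mathsf{LS}(x)/\epsilon^2)$.*

### 3.4 Use in ERGM estimation

Algorithm 1 can replace the perturbation step of [16] for these two statistics, with the privacy budget divided among the model terms. Their Bayesian estimation step needs the density of the released value at each sampled graph. For Algorithm 1 this density is piecewise constant, and the programs (5) and (6) determine it, including its normalizing constant. Each evaluation therefore takes polynomial time.

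## 4. LOWER BOUNDS

We use a standard two-point argument.

**Lemma 4.1.** *Let $\mathcal K$ be $(\epsilon,\delta)$-differentially private, $d=d(x,y)$ and $\Delta=|f(x)-f(y)|>0$. If $\mathrm{RMSE}(y)\le\Delta/4$, then*
$$\mathrm{RMSE}(x)^2\ge\frac{\Delta^2}{4}\Big(\frac34e^{-\epsilon d}-d\delta\Big).$$

*Proof.* By Markov's inequality, $\mathcal K(y)$ is within $\Delta/2$ of $f(y)$ with probability at least $3/4$. Applying Definition 2.2 $d$ times, $\mathcal K(x)$ lies in the same interval with probability at least $\frac34e^{-\epsilon d}-d\delta$. Its error is then at least $\Delta/2$. □

### 4.1 Optimality at each graph

Take $\delta=0$, and let $y$ be a neighbor attaining $\mathsf{LS}(x)$. Since $3/e>1$, Lemma 4.1 shows that every $\epsilon$-differentially private mechanism has error at least $\mathsf{LS}(x)/4$ at $x$ or at $y$. This includes mechanisms designed with $x$ in mind.

For fixed $\epsilon$ and $\varphi$, Corollary 3.7 matches this bound up to a constant. On the graphs it covers, this is neighborhood optimality [1, 5] with radius one.

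### 4.2 The cliff index is necessary

The next bound holds even for approximate privacy, and even with an additive error of $o(n)$.

**Theorem 4.2.** *Let $\varphi$ be any weighting and let $\kappa>0$. Suppose that for each fixed $\epsilon\in(0,1]$ there are $(\epsilon,\delta_n)$-differentially private mechanisms for $f$ on $n$-node graphs, with $\delta_n\to0$, such that*
$$\mathrm{RMSE}(x)\le\kappa\,\mathsf{LS}(x)/\epsilon+o(n)$$
*uniformly in $x$. Then $\Gamma\le24\kappa$.*

Theorems 3.5 and 4.2 together answer our question for every weighting.

**Corollary 4.3.** *Consider guarantees $\mathrm{RMSE}(x)\le\kappa\,\mathsf{LS}(x)/\epsilon+b(\epsilon)$ under $\epsilon$-differential privacy, required for all $\epsilon\in(0,1]$ and graphs of all sizes. Such a guarantee is attainable for $f$ if and only if $\Gamma<\infty$. In that case, the infimum of the attainable $\kappa$ is $\Theta(\Gamma)$.*

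In particular, it is attainable for the alternating statistics exactly when $\lambda>1$.

### 4.3 Bias is necessary

A mechanism is *unbiased* if $\mathbb E[\mathcal K(y)]=f(y)$ for every $y$. For $1\le d\le n/2-1$, let $x^{(d)}$ consist of a clique on $d+1$ nodes, completely joined to an independent set on the remaining nodes.

**Theorem 4.4.** *Let $f$ be an alternating statistic with $\lambda>1$. At $x^{(d)}$:*

1. *The local sensitivity is at most $2n\beta^{d-1}$ for $U_\varphi$, and at most $\lambda+2n\beta^{d-1}$ for $T_\varphi$.*
2. *Every unbiased $\epsilon$-differentially private mechanism has $\mathrm{RMSE}\ge\frac n2e^{-\epsilon d/2}$.*
3. *For $\gamma\le\epsilon$, the $\gamma$-smooth sensitivity is at least $\frac n{2d}e^{-\epsilon d}$.*

**Comparison with earlier mechanisms.** Fix $\lambda>1$ and $\epsilon<2\ln(1/\beta)$, and take $d=\lceil\ln n/\ln(1/\beta)\rceil$. The envelope mechanism has error $O(1)$, while every unbiased $\epsilon$-differentially private mechanism has error
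$$\Omega\big(n^{1-\epsilon/(2\ln(1/\beta))}\big).$$
This covers adding zero-mean noise scaled to smooth sensitivity under pure privacy, even with unlimited computation. The sensitivity bounds used in [16] are of order $n$ on this graph.

For $U_\varphi$ and $d=\lfloor n/2\rfloor-1$, Corollary 3.7 shows that the gap to unbiased mechanisms is exponential in $n$.

## 5. RELATED WORK

The closest work is Lu and Miklau [16], which builds on the private sensitivity bounds of Karwa et al. [13]. Other approaches to private ERGMs use randomized response [12], or restricted sensitivity under a degree bound [3, 9]. Dong and Yi [5] prove that smooth sensitivity is neighborhood optimal, with constant radius, for full conjunctive queries, including counts of fixed subgraphs. Theorem 4.4 shows that smooth sensitivity can be far from the attainable error for alternating statistics.

Running the exponential mechanism on nested intervals comes from ladder functions [21] and inverse sensitivity [1, 2]. Their intervals contain the values of $f$ on all nearby graphs, so at $x^{(d)}$ they reach length $n/2$ within $d$ steps. Durfee [6] uses bias to exploit sensitivities that differ in the two directions.

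The shifted inverse mechanism of Fang, Dong and Yi [8], extended by Linder et al. [15], needs only a one-sided neighborhood. It yields the strongest earlier bound we know how to derive for our problem. Applied to the complement graph with a rounded statistic, it has error $O(k\,\mathsf{LS}(x)+k^2)$ with high probability, where $k=O(\epsilon^{-1}\log n)$. Its direct implementation searches over sets of edges. Theorem 3.5 removes the logarithms and runs in polynomial time. By Theorem 4.2, monotonicity and concavity alone cannot give our guarantee.

We also draw on the use of linear programs to stabilize graph statistics [14], private selection of a sensitivity scale [19], and scores defined by convex relaxations [10]. The variance bound in Theorem 4.4 is the Chapman–Robbins argument [4]. Kamath et al. [11] prove that bias is necessary in private mean estimation.

## 6. CONCLUSION AND FUTURE WORK

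For $\lambda>1$, the alternating triangle and twopath statistics can be released under pure differential privacy with the error of local-sensitivity noise, up to a constant factor and an additive term independent of $n$. The cliff index identifies exactly which concave weightings share this property.

Our results are theoretical and concern the released statistics. We have not optimized constants, and the linear programs, though of polynomial size, are large. Faster implementations and bounds on the error of the resulting ERGM parameters remain open.

## APPENDIX

When $x$ is fixed, we write $L=\mathsf{LS}(x)$ and $M=M(x)$, so that $\Lambda=\epsilon L+M$.

### Proof of Lemma 3.4

*Part 1.* Apply (2) with $x$ and $x'$ exchanged. For every $Q\in\mathcal Q$,
$$Q(x)+k\,\ell(Q,x)+\tbinom k2m(Q)\le Q(x')+(k+1)\ell(Q,x')+\tbinom{k+1}2m(Q).$$
Hence $G_k(x)\le G_{k+1}(x')$.

If $w$ is feasible in (6) for $(x,k)$, then by (2) it is feasible for $(x',k+1)$, and $Q_w(x')\le Q_w(x)+k\sigma$. Since $\binom{k+1}2=\binom k2+k$, we get $A_{k+1}^\sigma(x')\le A_k^\sigma(x)$.

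*Part 2.* If (6) is feasible, substitute its minimizer in (5). This gives $G_k-A_k^\sigma\le k^2\sigma+2\binom k2\sigma\le2k^2\sigma$.

*Part 3.* The lower bound holds because $Q_w\ge f$. For the upper bound, substitute $Q_{w^x}$ in (5) and use Lemma 3.3.

*Part 4.* The weights $w^x$ are feasible in (6), and $G_k(x)\ge f(x)$. □

### Proof of Lemma 3.6

Write $\sigma=\theta^4\Lambda$, so that $\theta\le1/2$. Put $J=\ln(1/\theta)$ and $t=64/\epsilon$. The hypothesis says $k\le tJ$. Since $J\theta\le1$, we also have $k\theta\le t$.

By Lemma 3.4(3), $f(x)-z\le k^2\theta^4\Lambda/2\le t^2\Lambda$. This is at most $R$ for a suitable $c_0$. It remains to bound $z-f(x)$ from above.

For any weights $v$, let
$$X(v)=Q_v(x)-f(x)=\sum_p\chi_p(x)\,h_{C_p(x)}(v_p).$$
Let $w$ attain the minimum in (6). Since $z\ge A_k^\sigma(x)$,
$$X(w)\le z-f(x)+k^2\sigma/2.\tag{7}$$
We will construct a majorant with smaller excess and substitute it in (5).

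*Step 1: raising the weights.* Call a pair $p$ *deep* if $\chi_p(x)=1$ and $w_p<\theta^2w_p^x$. Set $w'_p=\theta w^x_p$ for deep pairs and $w'_p=w^x_p$ for all others. These weights lie in $[a_n,1]$, because $w'_p>w_p$ on deep pairs.

Consider a deep pair $p$, and write $c=C_p(x)$. Let $s\ge1$ be least with $a_{c+s}\le\theta a_c$. It exists because $a_n\le w_p<\theta a_c$. Put
$$H_p=\varphi(c+s)-\varphi(c),\qquad H=\sum_{p\text{ deep}}H_p.$$
We have $w_p^x\le H_p$, and (3) gives $h_c(w'_p)\le H_p$. Pairs that are not deep have zero excess under $w'$. Therefore
$$X(w')\le H,\qquad\sum_{p\text{ deep}}w_p^x\le H.\tag{8}$$

When $w_p$ is raised to $w'_p$, each of the first $s$ terms in (3) falls by at least $(\theta-\theta^2)a_c\ge\theta a_c/2$, and no term rises. Since $\ln(a_c/a_{c+s})\ge J$, definition (1) gives $s\,a_c\ge JH_p/\Gamma$. Summing over pairs,
$$X(w)-X(w')\ge\frac{\theta JH}{2\Gamma}.\tag{9}$$

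*Step 2: slope and curvature.* We claim that some $Q'\in\mathcal Q$ satisfies $Q'(x)=Q_{w'}(x)$ and
$$\ell(Q',x)\le\frac{k\sigma}{\theta^2}+\theta L+3\theta\sqrt{MH},\qquad m(Q')\le\frac{\sigma}{\theta^2}.\tag{10}$$

For $T_\varphi$, take $Q'=Q_{w'}$. Its curvature is at most $3\le\sigma$. In (4) we have $\eta_e(w')\le\eta_e(w)$, and $w'_p\le w_p/\theta^2+\theta w_p^x$ for every $p\in P_e$. Its slope is thus at most $k\sigma/\theta^2+\theta L$.

For $U_\varphi$, we first give each deep pair an *owner*. Weight the deep pairs by $w^x$, and order the nodes by nonincreasing weighted degree. Each deep pair is owned by its later endpoint. The $r$-th node owns fewer than $r$ pairs, each of weight at most $M$. By (8), its weighted degree is at most $2H/r$. It therefore owns total weight at most
$$\min(rM,\,2H/r)\le\sqrt{2MH}.$$

Obtain $Q'$ from $Q_{w'}$ by replacing each monomial $y_{il}y_{lj}$, for each deep pair $ij$, with one of its two variables:

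- If exactly one of $il,lj$ is absent from $x$, keep the absent one.
- If both are present, keep either one.
- If both are absent, keep the one incident to the owner of $ij$.

The value at $x$ is unchanged. The remaining quadratic terms belong to pairs that are not deep, so their coefficients are at most $w_p/\theta^2\le\sigma/\theta^2$. This gives the curvature bound.

These quadratic terms contribute at most $k\sigma/\theta^2$ to $\partial_eQ'(x)$. A monomial replaced by $y_e$ under the first two rules has its other edge present, so it corresponds to a distinct pair in $P_e$. Such monomials contribute at most $\theta L$. Under the third rule, $e$ receives at most one monomial for each pair owned by either of its endpoints. These contribute at most $2\theta\sqrt{2MH}\le3\theta\sqrt{MH}$. This proves (10).

*Step 3: comparing the endpoints.* Substitute $Q'$ in (5). Using $z\le G_k(x)$ and $\sigma/\theta^2=\theta^2\Lambda$,
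$$z-f(x)\le X(w')+k\theta\big(L+3\sqrt{MH}\big)+\tfrac32k^2\theta^2\Lambda.\tag{11}$$
Combining (7), (9) and (11),
$$\frac{\theta JH}{2\Gamma}\le k\theta\big(L+3\sqrt{MH}\big)+2k^2\theta^2\Lambda.$$
Divide by $\theta J$, and use $k/J\le t$ and $k\theta\le t$:
$$H\le2\Gamma tL+6\Gamma t\sqrt{MH}+4\Gamma t^2\Lambda.$$
Since $6\Gamma t\sqrt{MH}\le H/2+18\Gamma^2t^2M$, it follows that
$$H\le4\Gamma tL+8\Gamma t^2\Lambda+36\Gamma^2t^2M.$$

Finally, (8) and (11) give
$$z-f(x)\le H+tL+3t\sqrt{MH}+\tfrac32t^2\Lambda\le2H+tL+4t^2\Lambda.$$
With $t=64/\epsilon$ and $\Lambda=\epsilon L+M$, this is $O(\Gamma L/\epsilon+\Gamma^2M/\epsilon^2)$. □

### Proof of Theorem 3.5

*Privacy.* By Lemma 3.4(1), the score $q$ changes by at most one between neighbors. The set $\mathcal S\times[-F,F]$ and the factor $\sigma^{-4}$ do not depend on $x$. Algorithm 1 is therefore an exponential mechanism.

*Running time.* Parameterize $\mathcal Q$ by the weights $w_p$. For $U_\varphi$, also use three nonnegative coefficients summing to $w_p$ for each monomial of $C_p$. The function $\psi$ is convex and piecewise linear, and the maximum defining $m(Q)$ is attained at the complete graph. Thus $Q(x)$, $\ell(Q,x)$ and $m(Q)$ are convex piecewise linear functions of the parameters, with descriptions of polynomial size. Hence (5) and (6) are linear programs. There are $O(K|\mathcal S|)=O(\epsilon^{-1}\log^2(F/\sigma_0))$ of them, and the final density has that many constant pieces.

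*Normalizing constant.* Let
$$Z=\sum_{\sigma\in\mathcal S}\sigma^{-4}\int_{-F}^Fe^{-\epsilon q(x;\sigma,z)/2}\,dz.$$
We have $0\le f(x)\le n^3$ and $L\le3n$, so $\sigma_0\le\Lambda\le4n$. Hence $\mathcal S$ contains a scale $\sigma^*\in[\Lambda,2\Lambda)$.

Take $k^*=\lceil1/\epsilon\rceil+1\le3/\epsilon$. By Lemma 3.4(4), the score at scale $\sigma^*$ is at most $k^*$ throughout $[f(x)-\Lambda/(2\epsilon^2),\,f(x)]\subseteq[-F,F]$. Therefore
$$Z=\Omega(\Lambda^{-3}\epsilon^{-2}).\tag{12}$$

*Large errors.* Let $g(z)=(z-f(x))^2$ when $|z-f(x)|>R$, and $g(z)=0$ otherwise. Then $\mathrm{RMSE}(x)^2\le R^2+N/Z$, where
$$N=\sum_{\sigma\in\mathcal S}\sigma^{-4}\int_{-F}^Fg(z)\,e^{-\epsilon q(x;\sigma,z)/2}\,dz.$$
The intervals increase with $k$, and $1-e^{-\epsilon/2}\le\epsilon$. So
$$e^{-\epsilon q(x;\sigma,z)/2}\le e^{-\epsilon K/2}+\epsilon\sum_{k\ge0}e^{-\epsilon k/2}\,\mathbf 1[z\in I_k^\sigma(x)].\tag{13}$$
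The first term contributes at most $2\sigma_0^{-4}\cdot8F^3\cdot(\sigma_0/F)^4=16/F\le16/\Lambda$ to $N$.

For the other terms, put $u=\epsilon k$. Parts 2 and 3 of Lemma 3.4 give
$$\int_{I_k^\sigma(x)}g\le2u^2(u+u^2)^2\,\sigma\max(\sigma,\Lambda)^2\,\epsilon^{-6}.$$
Also, $\epsilon\sum_ku^2(u+u^2)^2e^{-u/4}=O(1)$. There are two kinds of scale.

- A scale $\sigma>\Lambda/16$ contributes $O(\sigma^{-1}\epsilon^{-6})$.
- For $\sigma\le\Lambda/16$, Lemma 3.6 shows that $g$ vanishes on $I_k^\sigma(x)$ unless $u>16\ln(\Lambda/\sigma)$. In that case $e^{-u/2}\le(\sigma/\Lambda)^4e^{-u/4}$. Such a scale contributes $O(\sigma\Lambda^{-2}\epsilon^{-6})$.

Both sums over scales are geometric, so $N=O(\Lambda^{-1}\epsilon^{-6})$. By (12), $N/Z=O(\Lambda^2/\epsilon^4)$. Since $\Lambda/\epsilon^2=L/\epsilon+M/\epsilon^2$ and $\Gamma\ge1$, the error bound follows. □

### Proof of Corollary 3.7

For $T_\varphi$, some pair has a shared partner. Flipping that pair changes $T_\varphi$ by at least $\varphi(1)=1$, so $M=3\le3L$.

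For $U_\varphi$, choose a pair $ij$ with $a_{C_{ij}}=M$. If $i$ has a neighbor $l\ne j$, then flipping $lj$ changes $C_{ij}$ by one and changes $U_\varphi$ by at least $M$. The same holds with $i$ and $j$ exchanged.

Otherwise, take a node $l$ of degree at least two and a neighbor $v$ of $l$. Both lie outside $\{i,j\}$. Inserting $il$ raises $C_{iv}$ from zero to one, so $L\ge1\ge M$. □

### Proof of Theorem 4.2

Fix $c\ge0$ and $s\ge1$ with $a_c>0$, and put $D=\varphi(c+s)-\varphi(c)>0$. Choose an integer $t$ large enough that
$$\epsilon:=\frac{13\kappa a_c}{tD}\le1.$$
These parameters stay fixed while $r$ tends to infinity through the perfect squares.

*The graphs.* The nodes are:

- $t$ *hubs*;
- $r$ *items*, divided into $\sqrt r$ blocks of equal size;
- $c$ *helpers* for each block;
- two sets $W_1,W_2$, each of size $c+s+3$.

Thus $n=r+o(r)$. In the graph $y$, the helpers together with $W_1\cup W_2$ form a clique. Each hub is joined to all items, all helpers and all of $W_1$. Each item is also joined to all of $W_2$ and to the helpers of its own block. There are no other edges.

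Obtain $x$ from $y$ by joining every hub to $s+1$ nodes of $W_2$. Then $d(x,y)=t(s+1)\le2ts$.

Every hub–item pair is an edge. It has $c$ shared partners in $y$ and $c+s+1$ in $x$. Hence, for both statistics,
$$\Delta=f(x)-f(y)\ge trD.$$
Any other pair contains no item or contains no hub. It therefore has at least $c+s+1$ shared partners, in $W_1$ or $W_2$ respectively, in both graphs.

*Local sensitivities.* Flipping a pair $e$ changes at most $2n$ counts, each by one. For $T_\varphi$, it also adds or removes the term $\varphi(C_e)\le\varphi(c+s)+na_{c+s}$.

In $x$, each changed count moves its term by at most $a_{c+s}$. In $y$, each moves its term by at most $a_c$, unless a hub–item count decreases. That happens only when an edge at a helper is deleted. Such a deletion affects at most $\max(\sqrt r,t)$ hub–item pairs, and changes each of their terms by at most one. Therefore
$$\mathsf{LS}(x)\le(3a_{c+s}+o(1))\,r,\qquad\mathsf{LS}(y)\le(3a_c+o(1))\,r.$$

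*Conclusion.* The assumed guarantee gives
$$\mathrm{RMSE}(y)\le\Big(\frac3{13}+o(1)\Big)trD,\qquad\mathrm{RMSE}(x)\le\Big(\frac{3a_{c+s}}{13a_c}+o(1)\Big)trD.$$
For large $r$ the first bound is at most $\Delta/4$, so Lemma 4.1 applies. Letting $r\to\infty$, so that $\delta_n\to0$, we obtain
$$\frac{a_{c+s}}{4a_c}\ge\frac{\sqrt3}{4}\,e^{-\epsilon ts}.$$
In particular $a_{c+s}>0$. Taking logarithms and substituting $\epsilon$,
$$\frac{D}{s\,a_c}\Big(\ln\sqrt3+\ln\frac{a_c}{a_{c+s}}\Big)\le13\kappa.$$
The supremum in (1) is thus at most $13\kappa$. The case $c=0$, $s=1$ gives $\ln\sqrt3\le13\kappa$, so $1\le24\kappa$. Hence $\Gamma\le24\kappa$. □

### Proof of Theorem 4.4

Write $x=x^{(d)}$. Every pair has at least $d$ shared partners. A flip changes at most $2n$ counts, and each change moves its term by at most $\beta^{d-1}$. For $T_\varphi$, the flipped pair itself contributes at most $\lambda$. This proves part 1.

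Obtain $y$ by deleting the $d$ clique edges at one clique node $v$. Then $v$ has no shared partner with any of the $n-d-1$ nodes outside the clique. Hence
$$f(x)-f(y)\ge(n-d-1)\varphi(d)\ge n/2.$$
One of these $d$ deletions changes $f$ by at least $n/(2d)$, which proves part 3.

For part 2, let $\rho$ be the density of the law of $\mathcal K(y)$ with respect to that of $\mathcal K(x)$. Privacy gives $\rho\le e^{\epsilon d}$. With $z$ distributed as $\mathcal K(x)$, we have $\mathbb E[\rho(z)]=1$, and so $\mathbb E[\rho(z)^2]\le e^{\epsilon d}$. Unbiasedness at $y$ and the Cauchy–Schwarz inequality give
$$\frac n2\le|f(y)-f(x)|=\big|\mathbb E[\rho(z)(z-f(x))]\big|\le e^{\epsilon d/2}\,\mathrm{RMSE}(x).\qquad\square$$
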